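# Linear-time bottom-up segmentation with a sharp oracle inequality in the Gaussian change-point model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a signal of length $T$ in independent Gaussian noise of known variance. For a signal with $N$ change-points, the tail-greedy estimator of Fryzlewicz (2018) has total squared error $O(N\log^2T)$ and needs $O(T\log^2T)$ operations. We construct a different bottom-up estimator that needs $O(T)$ arithmetic operations on every input. For every signal, it satisfies an oracle inequality with leading constant one and a remainder of order
$$1+N\log\log(16T/N)+M\log(eT/M).$$
Here $N$ counts the change-points of the oracle, and $M\le N/2$ is the number of cuts needed to divide it into monotone stretches. We show that this is the minimax rate for every admissible pair $(N,M)$. The estimator is given neither number, and no condition on spacings or jump sizes is needed. Our numerical constants are large, and the contribution is theoretical.

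*Keywords and phrases:* bottom-up methods, segmentation, oracle inequality, minimax rate, isotonic regression, linear time.

## 1. Introduction

Step signals observed in noise arise in the analysis of DNA copy number (Olshen et al., 2004), of structural breaks in economic series (Bai and Perron, 2003) and in many other fields. The sequences are often long, so running time matters as well as accuracy. We consider the model

$$X_t=f_t+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

where $T\ge2$, $f\in\mathbb R^T$ is deterministic and the $\varepsilon_t$ are independent $N(0,1)$. A change-point of a vector $g$ is an index $t$ with $g_t\ne g_{t+1}$, and $N(g)$ is the number of these. The norm $\|\cdot\|$ is Euclidean, without division by $T$.

Fryzlewicz (2018) introduced the Tail-Greedy Unbalanced Haar (TGUH) method, which merges a fixed proportion of neighbouring regions in each pass through the data. His Theorem 3.1 bounds the squared error by $O(N\log^2T)$, with probability tending to one, when $N=N(f)\ge1$. His results on change-point detection are deduced from this bound. Bottom-up detection has since been developed in other settings by Maeng, Wang and Fryzlewicz (2026) and Park et al. (2026).

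Other work on squared error in model (1) forms two groups. The first aims at statistical optimality.

- Penalised least squares attains the rate $N\log(eT/N)$, which is minimax for $N\ge2$ (Birgé and Massart, 2001; Lebarbier, 2005). The standard dynamic programs, including pruned ones, take at least quadratic time in the worst case (Killick, Fearnhead and Eckley, 2012; Runge, Truong and Querné, 2025).
- Bellec and Tsybakov (2015) obtain this rate in a *sharp* oracle inequality, meaning one with leading constant one that holds for every $f$. Their estimator solves a quadratic program in $2^{T-1}$ variables.
- Gao, Han and Zhang (2020) show that the minimax rate falls to $N\log\log(16T/N)$ for monotone signals, and they also determine it for unimodal ones. Their adaptive monotone estimator has an oracle inequality with an unspecified leading constant and a worst-case cost of $O(T^3)$.
- Minami (2020) studies piecewise monotone signals, with a logarithmic price for each monotone piece.

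The second group aims at speed. Dyadic partitioning (Donoho, 1997) takes linear time but may spend a logarithmic number of pieces on one change-point. Total variation denoising can be far from minimax when the spacings are uneven (Fan and Guan, 2018). The greedy merging method of Acharya et al. (2016) takes nearly linear time, with an error bound containing a term of order $\sqrt{NT}\log T$.

We give one linear-time estimator whose guarantee contains the rates for step signals in the first group. Let $M(g)$ be the least number of cuts that divide $\{1,\dots,T\}$ into intervals on each of which $g$ is monotone, in either direction. Cutting at every second change-point shows that $M(g)\le N(g)/2$. Put

$$\phi_1(n)=n\log\log\frac{16T}{n},\qquad \phi_2(m)=m\log\frac{eT}{m},\qquad \psi(g)=\phi_1(N(g))+\phi_2(M(g)),$$

with $\phi_1(0)=\phi_2(0)=0$. On $[0,T]$, both functions are increasing and satisfy $\phi_i(n)\ge n$. We prove that, in model (1) and for every $f$,

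$$E\|\tilde f-f\|^2\le\min_{g\in\mathbb R^T}\big\{\|g-f\|^2+C(1+\psi(g))\big\}.\tag{2}$$

A change-point therefore costs an iterated logarithm, and a full logarithm is paid only for a change of direction. We always have $\psi(g)\le3\phi_2(N(g))$. The quantity $\psi(g)$ is of strictly smaller order than this when $M(g)=o(N(g))$ and $N(g)=o(T)$. To our knowledge, the two-parameter rate in (2) is new even without a restriction on computing time. We also know of no earlier $O(T)$ estimator attaining the rate $N\log(eT/N)$ over all signals with $N$ change-points.

Several ingredients come from earlier work.

- Bottom-up merging with many merges per pass follows Fryzlewicz (2018) and Acharya et al. (2016).
- Segmenting short pieces exactly and recursing on the output is the divide-and-segment idea of Terzi and Tsaparas (2006).
- The use of isotonic fits to supply candidate change-points, and the dyadic argument behind the iterated logarithm, follow Gao, Han and Zhang (2020).
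- Our final averaging step is a version of the star algorithm of Audibert (2007). See also Liang, Rakhlin and Sridharan (2015) and the midpoint estimator of Kanade, Rebeschini and Vaškevičius (2024).

The main new element is a merging scheme whose loss in the residual sum of squares is additive and of order $\psi(g)$, however many passes it makes.

Section 2 describes the method and Section 3 states its properties. Sections 4 and 5 discuss practicalities and limitations. The proofs are in Appendix A.

## 2. Methodology

The procedure has three parts.

1. A bottom-up algorithm approximately minimises $\|Y-g\|^2+\psi(g)$ for any input $Y$.
2. Two runs of this algorithm are combined into the estimator $\tilde f$.
3. An optional post-processing step estimates the number and locations of the change-points.

A *cut* $t\in\{1,\dots,T-1\}$ separates $t$ from $t+1$. A set of cuts divides the domain into intervals, called its *regions*. For an interval $I$, the symbols $\|\cdot\|_I$, $\langle\cdot,\cdot\rangle_I$, $N_I$ and $M_I$ refer to restrictions to $I$, and $\bar g_I$ is the mean of $g$ on $I$. Real arithmetic, comparisons, rounding and elementary functions have unit cost.

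Repeatedly removing the longest monotone initial stretch of $g$ produces exactly $M(g)$ cuts. These cuts are all change-points of $g$.

### 2.1. Bottom-up merging

The algorithm maintains a set of cuts $P_j$ and two larger sets $K_j^+$ and $K_j^-$. The larger sets hold the positions still available for upward and downward jumps. Initially $P_0=K_0^+=K_0^-=\{1,\dots,T-1\}$, and all three sets shrink as $j$ grows. Let $p_j$ be the number of regions of $P_j$, and set

$$b_j=(5/4)^j,\qquad a_j=\log(b_j+2),\qquad t_j=Te^{1-b_j},\qquad z_j=\lceil t_j\rceil-1 .$$

Note that $1\le a_j\le b_j$ for $j\ge1$. Given $Y\in\mathbb R^T$, pass $j=1,2,\dots$ consists of the following steps.

1. *Form windows.* Group the regions of $P_{j-1}$ into windows of $w_j=\lceil p_{j-1}/(z_j+1)\rceil$ consecutive regions. The last window may have fewer. At most $z_j$ cuts separate the windows.

2. *Fit.* On each window $I$, let $h_j$ minimise
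$$\|Y-v\|_I^2+2a_jN_I(v)+2b_jM_I(v)\tag{3}$$
over vectors $v$ whose change-points lie in $K_{j-1}^+\cup K_{j-1}^-$. Put $V_j=\sum_I\{a_jN_I(h_j)+b_jM_I(h_j)\}$, summing over the windows.

3. *Stop* if $V_j\ge4b_jz_j$.

4. *Merge.* Let $P_j$ consist of the cuts between windows, the change-points of $h_j$ that belong to $P_{j-1}$, and the cuts bounding each region of $P_{j-1}$ on which $h_j$ is not constant. Then each region of $P_j$ is either a region of $P_{j-1}$ or an interval, inside one window, on which $h_j$ is constant.

5. *Thin.* Treat each region $C$ of $P_j$ on which $h_j$ is constant as follows. Let $u$ be the least-squares nondecreasing fit to $Y$ on $C$ with change-points in $K_{j-1}^+$, computed by pooling adjacent violators. From left to right, merge the level sets of $u$ into maximal intervals $D$ satisfying
$$\|u-\bar u_D\|_D^2\le1/b_j.\tag{4}$$
These intervals are the regions of $K_j^+$ in $C$. Define $K_j^-$ in the same way from $K_{j-1}^-$ and the nonincreasing fit. In the other regions of $P_j$, keep the cuts of $K^\pm_{j-1}$.

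Step 3 applies at the latest when $z_j=0$, so there are $O(\log\log(16T))$ passes. The output $\mathcal H(Y)$ is the fit $h_j$ with the smallest value of $\|Y-h_j\|^2+\psi(h_j)$.

**Proposition 2.1.** *For every $Y\in\mathbb R^T$, the vector $h=\mathcal H(Y)$ can be computed in $O(T)$ operations, and*
$$\|Y-h\|^2+\psi(h)\le\|Y-g\|^2+180\,\psi(g)\qquad\text{for all }g\in\mathbb R^T.$$

The residual sum of squares has the factor one on both sides. This matters because it is of order $T$ in model (1), so any larger constant factor would swamp the penalty.

In the analysis of TGUH, each change-point can lose $\log T$ in each of $\log T$ passes. Here the losses at a change of direction form a geometric series. A jump inside a monotone stretch is protected by $K_j^\pm$, and thinning costs it at most $\sum_{j\ge1}1/b_j=4$ in total.

### 2.2. Combining two fits

Fix $\kappa>0$ and write $\mathcal H_\kappa(Y)=\sqrt\kappa\,\mathcal H(Y/\sqrt\kappa)$. Compute

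$$h=\mathcal H_\kappa(X),\qquad h'=\mathcal H_\kappa(2X-h).$$

The estimator $\tilde f$ is the point of the line segment $[h,h']$ closest to $X$. The second run looks for a vector whose midpoint with $h$ fits the data well. This step gives the leading constant one in (2).

### 2.3. Post-processing for change-point detection

Fix a tolerance $r>0$. Let $\hat N$ be the least $k$ such that some vector with at most $k$ change-points lies within squared distance $r$ of $\tilde f$. Let $\hat f$ be a vector closest to $\tilde f$ among those with at most $\hat N$ change-points, and call its change-points $\hat\eta_1<\dots<\hat\eta_{\hat N}$.

For fixed levels, the squared distance is linear in the position of a cut that moves within a constant stretch of $\tilde f$. The search can therefore be confined to the change-points of $\tilde f$. The recursion of Auger and Lawrence (1989) then takes $O((N(\tilde f)+1)^3)$ further operations.

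## 3. Theoretical behaviour

We begin with the main result.

**Theorem 3.1.** *Let $X$ follow model (1) with any $f\in\mathbb R^T$, and let $\kappa\ge7000$. The estimator $\tilde f$ is computed in $O(T)$ operations for every $X$. For each $x>0$, with probability at least $1-e^{-x}$,*
$$\|\tilde f-f\|^2\le\min_{g\in\mathbb R^T}\big\{\|g-f\|^2+145\kappa\,(1+\psi(g)+x)\big\}.\tag{5}$$
*The bound with $x=1$ also holds for $E\|\tilde f-f\|^2$. Moreover, with probability at least $1-e^{-x}$, we have $N(\tilde f)\le1450\,(1+\psi(f)+x)$.*

Suppose that $f$ has $N\ge1$ change-points, and take $g=f$ and $x=\log T$. Then both the squared error and $N(\tilde f)$ are $O(N\log(eT/N))$ with probability at least $1-1/T$. Theorem 3.1 of Fryzlewicz (2018) gives $O(N\log^2T)$ and $O(N\log T)$, respectively. The condition for $T^{-1}\|\tilde f-f\|^2\to0$ is relaxed from $N\log^2T=o(T)$ to $N=o(T)$.

The table compares the guarantees for $N\ge1$.

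| Method | Remainder | Leading constant | Worst-case computation |
|---|---|---|---|
| TGUH | $N\log^2T$ | stated for $g=f$ only | $O(T\log^2T)$ |
| Penalised least squares | $N\log(eT/N)$ | $C$ | dynamic programming |
| Bellec and Tsybakov | $N\log(eT/N)$ | $1$ | program in $2^{T-1}$ variables |
| Gao, Han and Zhang | $\phi_1(N)$, monotone $g$ | $C$ | $O(T^3)$ |
| Theorem 3.1 | $\phi_1(N)+\phi_2(M)$, every $g$ | $1$ | $O(T)$ |

The remainder is of the best possible order for every $(N,M)$. Let $\mathcal F(N,M)=\{f\in\mathbb R^T:N(f)\le N,\ M(f)\le M\}$.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, in model (1) and for all integers with $0\le2M\le N\le T-1$,*
$$c\{1+\phi_1(N)+\phi_2(M)\}\le\inf_{\check f}\sup_{f\in\mathcal F(N,M)}E\|\check f-f\|^2\le C\{1+\phi_1(N)+\phi_2(M)\}.$$
*The infimum is over all estimators. The estimator $\tilde f$ with $\kappa=7000$ attains the upper bound for all $(N,M)$ simultaneously.*

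The choice $M=\lfloor N/2\rfloor$ gives the class of all signals with at most $N$ change-points. Its known rates are $1$ for $N=0$, $\log\log(16T)$ for $N=1$ and $N\log(eT/N)$ for $N\ge2$, and $\tilde f$ attains all three. The choices $M=0$ and $M=1$ give the monotone and unimodal rates of Gao, Han and Zhang (2020).

We turn to the post-processed estimator. Let $\eta_1<\dots<\eta_N$ be the change-points of $f$, with $\eta_0=0$ and $\eta_{N+1}=T$. Put $\Delta_i=|f_{\eta_i+1}-f_{\eta_i}|$ and $\delta_i=\min(\eta_i-\eta_{i-1},\eta_{i+1}-\eta_i)$.

**Theorem 3.3.** *In the setting of Theorem 3.1, let $x>0$ and $B=145\kappa(1+\psi(f)+x)$. Suppose that $r\ge B$ and that $\Delta_i^2\delta_i>16r$ for all $i$. Then, with probability at least $1-e^{-x}$,*
$$\hat N=N\qquad\text{and}\qquad\sum_{i=1}^N\Delta_i^2\,|\hat\eta_i-\eta_i|\le8B.$$

Suppose that $N$ is bounded and the jumps are bounded away from zero, as in Theorem 3.3 of Fryzlewicz (2018). With $\log T=o(r)$ and $r=o(\min_i\delta_i)$, we obtain consistency and location errors $O(\log T)$. Thus $\log T$ replaces $\log^2T$ in both his spacing condition and his error bound. For monotone $f$, it can be replaced further by $\log\log T$, including in the choice of $r$.

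Theorem 3.3 is a consequence of the squared-error bound, obtained by the type of argument used in that paper. It is not an optimal localisation result. For those, see Verzelen et al. (2023).

## 4. Practicalities

The only parameter of $\tilde f$ is $\kappa$. If the noise variance is $\sigma^2$, rescaling shows that Theorem 3.1 holds for any $\kappa\ge7000\sigma^2$. An upper bound on the variance is therefore enough.

We chose the constants to keep the proofs short. They are large, as is the constant in our $O(T)$ bound. We report no numerical study and do not claim better performance than TGUH at ordinary sample sizes.

## 5. Discussion

Our theorems concern a new estimator. They do not settle whether the second logarithm is necessary for TGUH itself.

Proposition 2.1 is deterministic, and the distribution of the noise enters the upper bounds only through Lemma A.3. Any noise satisfying that lemma gives the same conclusions.

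## Appendix A: Proofs of main theoretical results

For fixed $Y$, define the cost of flattening $g$ on an interval $I$ by
$$G_I(g)=\|Y-\bar g_I\|_I^2-\|Y-g\|_I^2=2\langle Y,g-\bar g_I\rangle_I-\|g-\bar g_I\|_I^2 .$$
It vanishes for constant $g$, and adding a constant to $g$ does not change it. If $I$ is divided into intervals $D$, and $g^*$ equals $\bar g_D$ on each of them, then
$$G_I(g)=G_I(g^*)+\sum_DG_D(g).\tag{6}$$

**Lemma A.1.** *Statements (a) and (b) hold whenever $P_j$ and $K_j^\pm$ are defined. Statement (c) holds for every pass $j$ that is started.*

*(a) If $D$ is a region of $K_j^+$ and $g$ is nondecreasing on $D$, then $G_D(g)\le\sigma_jN_D(g)$, where $\sigma_j=\sum_{i=1}^j1/b_i\le4$. The same holds for $K_j^-$ and nonincreasing $g$.*

*(b) If $C$ is a region of $P_j$, then $G_C(g)\le8a_jN_C(g)+72b_jM_C(g)+8b_j$ for every $g$.*

*(c) Let the interval $I$ be a union of regions of $P_{j-1}$. For every $g$ on $I$, there is a vector $g'$ on $I$ with change-points in $K_{j-1}^+\cup K_{j-1}^-$ such that*
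$$\|Y-g'\|_I^2+2a_jN_I(g')+2b_jM_I(g')\le\|Y-g\|_I^2+8a_jN_I(g)+72b_jM_I(g).$$

**Proof.** For $j=0$ all regions are single points, so (a) and (b) hold. Assume them for $j-1$.

*Proof of (c).* Write $m=M_I(g)$. Choose a set $W$ of $m$ cuts dividing $I$ into monotone stretches of $g$, and fix a direction for each stretch. Call a region of $P_{j-1}$ *split* if a cut of $W$ lies in its interior. There are at most $m$ split regions, and their values of $M_C(g)$ sum to at most $m$. Let $n_1$ count the change-points of $g$ interior to split regions, and put $n_0=N_I(g)-n_1$.

On each split region, let $g'$ be the mean of $g$. Every other region of $P_{j-1}$ in $I$ lies in a single stretch. There, obtain $g'$ by averaging $g$ over the regions of $K_{j-1}^+$ if the stretch is nondecreasing, and over those of $K_{j-1}^-$ otherwise. By (a) and (b) for $j-1$,
$$\|Y-g'\|_I^2-\|Y-g\|_I^2\le4n_0+8a_{j-1}n_1+80b_{j-1}m .$$

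A change-point of $g'$ is either a change-point of $g$ or an end of an averaging interval on which $g$ is not constant. Hence $N_I(g')\le2n_0+2m$.

Replace each cut of $W$ interior to a split region by the two ends of that region. Between the resulting cuts, $g'$ is constant or consists of consecutive averages of a monotone vector. Hence $M_I(g')\le2m$.

The left side of (c) therefore exceeds $\|Y-g\|_I^2$ by at most
$$(4+4a_j)n_0+8a_{j-1}n_1+(80b_{j-1}+4a_j+4b_j)m .$$
Since $1\le a_j\le b_j$, $a_{j-1}\le a_j$ and $80b_{j-1}=64b_j$, this proves (c).

*Proof of (b).* If $C$ is a region of $P_{j-1}$, use the induction hypothesis. Otherwise $C$ lies in one window and $h_j$ is constant on it. Shift $g$ so that $\bar g_C=\bar Y_C$, and take $g'$ from (c) with $I=C$.

Replacing $h_j$ by $g'$ on $C$ gives a competitor in (3). The replacement raises the two counts by at most $N_C(g')+2$ and $M_C(g')+2$. By the optimality of $h_j$,
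$$\|Y-\bar Y_C\|_C^2\le\|Y-h_j\|_C^2\le\|Y-g'\|_C^2+2a_jN_C(g')+2b_jM_C(g')+8b_j .$$
Now (c) gives (b).

*Proof of (a).* It suffices to treat a region $D$ formed by thinning and a nonconstant nondecreasing $g$. Let $g^*$ be obtained by averaging $g$ over the regions of $K_{j-1}^+$ in $D$. It is nondecreasing.

We use two standard properties of the isotonic fit $u$ (Robertson, Wright and Dykstra, 1988). On each level set, $Y-u$ sums to zero. Its partial sums from the left end of the level set up to any cut of $K_{j-1}^+$ in that set are nonnegative. Summation by parts gives $\langle Y-u,g^*-\bar g_D\rangle_D\le0$. By (4),
$$G_D(g^*)\le2\langle u-\bar u_D,g^*-\bar g_D\rangle_D-\|g^*-\bar g_D\|_D^2\le\|u-\bar u_D\|_D^2\le1/b_j .$$
By (6) and the induction hypothesis, $G_D(g)\le1/b_j+\sigma_{j-1}N_D(g)\le\sigma_jN_D(g)$. The nonincreasing case is symmetric. ∎

**Lemma A.2.** *The vector $\mathcal H(Y)$ can be computed in $O(T)$ operations, uniformly in $Y$.*

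**Proof.** Compute the partial sums of $Y_t$ and $Y_t^2$ once. The mean and the residual sum of squares of any interval are then available in $O(1)$ operations. Store all fits as lists of constant pieces.

*Number and length of regions.* If pass $j$ does not stop, then $z_j\ge1$, and $h_j$ has at most $V_j<4b_jz_j$ change-points inside windows. Thus
$$p_j\le1+z_j+8b_jz_j\le10b_jt_j .$$
The bound $p_j\le10b_jt_j$ also holds for $j=0$. For every pass that is started, it follows that
$$w_j\le1+p_{j-1}/t_j\le11\,b_je^{b_j/5}.$$
A region $C$ of $P_j$ has length at most $w_1\cdots w_j$. Since the $b_i$ grow geometrically, $\log|C|=O(b_j)$.

*Number of candidate cuts.* Consider a region $C$ thinned in pass $j$, and let $c$ be the value of $h_j$ on it. Let $J\subseteq C$ be an interval that is a union of regions of $K_{j-1}^+$. Replacing $c$ by $\bar Y_J$ on $J$ raises the penalty in (3) by at most $8b_j$. Hence $|J|(\bar Y_J-c)^2\le8b_j$.

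Let $u_s$ be the value of $u$ at the $s$th point of $C$. It is at least the mean of $Y$ over the initial part of $C$ that ends with the level set of this point. It is at most the mean over the final part that begins with this level set. Therefore
$$-\sqrt{8b_j/s}\le u_s-c\le\sqrt{8b_j/(|C|+1-s)},$$
and $\|u-c\|_C^2\le16b_j(1+\log|C|)$.

By maximality, the union of two consecutive intervals formed in step 5 violates (4). So step 5 forms at most $1+2b_j\|u-c\|_C^2=O(b_j^3)$ intervals in $C$. The same holds for $K_j^-$. Regions that are not thinned keep their earlier bounds. Thus every region of $P_j$ contains $O(b_j^3)$ candidate cuts, with an absolute implied constant.

*Cost of a window.* The criterion (3) is coercive and lower semicontinuous, so it has a minimiser. On each maximal constant piece, a minimiser equals the mean of $Y$. Indeed, a small change of that level preserves the signs of all jumps, and hence both counts.

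Suppose the window has $s-1$ candidate cuts. Form a directed acyclic graph whose nodes are the intervals with ends at candidate cuts or window ends, each labelled with a direction. A node costs the residual sum of squares of its interval. An edge leads from an interval to each adjacent interval on its right. It costs $2a_j$ if the labels agree and the two means are ordered in that direction, and $2a_j+2b_j$ otherwise.

Every path across the window defines a vector whose criterion is at most the cost of the path. Every minimiser is represented by a path of equal cost. A shortest path therefore solves (3), in $O(s^3)$ operations.

*Total cost.* Pass $j$ has at most $2p_{j-1}/w_j$ windows, each with $s=O(w_jb_j^3)$. Its fitting step costs
$$O(p_{j-1}w_j^2b_j^9)=O\big(T\,b_j^{12}e^{-2b_j/5}\big).$$
The other steps, and the evaluation of $\|Y-h_j\|^2+\psi(h_j)$, are linear in the number of regions of $K^\pm_{j-1}$. Finally, $\sum_jb_j^{12}e^{-2b_j/5}<\infty$. ∎

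**Proof of Proposition 2.1.** The running time is given by Lemma A.2. Fix $g$, and write $n=N(g)$ and $m=M(g)$. Summed over the windows, $N_I(g)$ and $M_I(g)$ are at most $n$ and $m$. Lemma A.1(c), applied on each window, gives for every pass
$$\|Y-h_j\|^2+2V_j\le\|Y-g\|^2+8a_jn+72b_jm.\tag{7}$$

For integers $0\le k\le T$, we have
$$\phi_1(k)\le a_j(k+z_j),\qquad\phi_2(k)\le b_j(k+z_j).$$
For $k\ge t_j$, this follows from $\log\log(16T/t_j)\le a_j$ and $\log(eT/t_j)=b_j$. For $1\le k<t_j$, use $\phi_i(k)\le\phi_i(t_j)$ and $t_j\le k+z_j$. The cuts between windows add at most $z_j$ to each count of $h_j$, so
$$\psi(h_j)\le V_j+4b_jz_j.\tag{8}$$

Let $i$ be the first pass that either stops the algorithm or satisfies $b_iz_i\le n$. In both cases, (8) gives $\psi(h_i)\le2V_i+4n$. By (7),
$$\|Y-h_i\|^2+\psi(h_i)\le\|Y-g\|^2+(8a_i+4)n+72b_im.\tag{9}$$
If $n=0$, then $m=0$ and this is the required bound.

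Let $n\ge1$. If $i\ge2$, then $n<b_{i-1}z_{i-1}<b_{i-1}Te^{1-b_{i-1}}$, and so
$$\log(eT/n)>b_{i-1}-\log b_{i-1}\ge b_{i-1}/2 .$$
Thus $b_i\le\frac52\log(eT/n)$, which is also true for $i=1$. It follows that
$$a_i\le\log\{\tfrac52\log(16T/n)\}\le2\log\log(16T/n).$$
Since $m\le n$, the last two terms of (9) total at most $20\phi_1(n)+180\phi_2(m)$. The output has a criterion value no larger than that of $h_i$. ∎

**Lemma A.3.** *Fix $g\in\mathbb R^T$ and $x>0$. With probability at least $1-e^{-x}$, for all $v\in\mathbb R^T$,*
$$\langle\varepsilon,v-g\rangle\le\|v-g\|\,\big\{70\,(1+\psi(v)+\psi(g)+x)\big\}^{1/2}.$$

**Proof.** If $g$ is constant, the claim holds for all constant $v$ outside the event $\{T\bar\varepsilon^2>2(x+1)\}$, where $\bar\varepsilon$ is the mean of the noise. This event has probability at most $e^{-x-1}$.

For the remaining cases, fix $n=N(v)$ and $m=M(v)\le n$ with $n+N(g)\ge1$. Put $k=\min\{T,\,n+N(g)+1\}$. Then $\max\{n,N(g)\}\le k\le2(n+N(g))$, so
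$$\phi_1(k)\le2\phi_1(n)+2\phi_1(N(g)).\tag{10}$$

*Representation.* Let $Q$ be the set of change-points of $g$. Let $W$ be a set of $m$ change-points of $v$ between which $v$ is monotone. Then $d=v-g$ is monotone on each region $I$ of $Q\cup W$.

Separating positive and negative parts, write $d=\pm(d_L-d_R)$ on $I$. Here $d_L$ is a nonnegative combination of indicators of initial subintervals of $I$, and $d_R$ is such a combination for final subintervals. Their supports are disjoint. One indicator is needed for each nonzero level of $d$ on $I$, so at most $k$ are needed over all regions.

Assign each such subinterval to a *class* $\gamma$, determined by $I$, the side (initial or final), and the integer $s(\gamma)$ for which its length lies in $[2^{s(\gamma)},2^{s(\gamma)+1})$. If $Q\cup W$ has $q$ regions, then $q\le k$. By Jensen's inequality, the number of classes is at most
$$2\sum_I(1+\log_2|I|)\le3q\log(eT/q)\le3k\log(eT/k).$$
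For fixed $W$, the number of sets $S$ of at most $k$ classes is therefore at most $\{3e\log(eT/k)\}^k\le e^{4\phi_1(k)}$. There are at most $e^{\phi_2(m)}$ choices of $W$.

*One pair $(W,S)$.* Let $Z$ be the supremum of $\langle\varepsilon,d\rangle$ over vectors with $\|d\|\le1$ that have a representation as above using only classes in $S$. Put
$$\xi_\gamma=2^{-s(\gamma)/2}\max_{J\in\gamma}\Big|\sum_{t\in J}\varepsilon_t\Big| .$$
Doob's inequality gives $E\xi_\gamma^2\le8$.

Let $\alpha_\gamma\ge0$ be the sum of the coefficients in class $\gamma$. Then
$$\langle\varepsilon,d\rangle\le\sum_{\gamma\in S}\alpha_\gamma2^{s(\gamma)/2}\xi_\gamma,\qquad\|d\|^2\ge\sum_{\gamma\in S}\alpha_\gamma^22^{s(\gamma)}.$$
The second inequality holds because the parts $d_L$ and $d_R$ have disjoint supports and all cross terms within a part are nonnegative. By the Cauchy–Schwarz inequality, $EZ\le\sqrt{8k}$.

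The variable $Z$ is a 1-Lipschitz function of $\varepsilon$. Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) gives $P(Z>\sqrt{8k}+\sqrt{2y})\le e^{-y}$ for $y>0$.

*Union bound.* Take $y=x+4\phi_1(k)+\phi_2(m)+n+m+2$, and sum over $n$, $m$, $W$ and $S$. Including the constant case, the failure probability is at most
$$e^{-x}\{e^{-1}+e^{-2}(1-e^{-1})^{-2}\}<e^{-x}.$$
Outside the failure event, (10) gives
$$Z^2\le16k+4y\le64\phi_1(N(g))+68\phi_1(n)+8\phi_2(m)+8+4x,$$
which proves the lemma. ∎

**Proof of Theorem 3.1.** The running time follows from Proposition 2.1. Fix $g$ and write $R(v)=\|X-v\|^2$. Since $\psi$ is invariant under scaling, Proposition 2.1 applied to the first run gives
$$R(h)\le R(g)-\kappa\psi(h)+180\kappa\psi(g).\tag{11}$$

For every $v$,
$$\|2X-h-v\|^2=4R\Big(\frac{h+v}2\Big)=2R(h)+2R(v)-\|h-v\|^2 .$$
The midpoint of $h$ and $h'$ lies in $[h,h']$. Proposition 2.1 applied to the second run therefore gives
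$$4R(\tilde f)\le2R(h)+2R(g)-\|h-g\|^2-\kappa\psi(h')+180\kappa\psi(g).\tag{12}$$
Since $\tilde f$ is the projection of $X$ on a convex set containing $h$,
$$R(\tilde f)\le R(h)-\|\tilde f-h\|^2.\tag{13}$$

Put $\rho^2=\|h-g\|^2+\|\tilde f-h\|^2$ and $\Psi=\psi(h)+\psi(h')$. Adding (12) and (13), and using (11), we obtain
$$R(\tilde f)-R(g)\le-\rho^2/5-\kappa\Psi/5+144\kappa\psi(g).\tag{14}$$

Write $\tilde f=(1-\tau)h+\tau h'$ with $\tau\in[0,1]$. Then $\tau\|h'-g\|\le\|\tilde f-h\|+\tau\|h-g\|$. Put $\Xi=70(1+\Psi+\psi(g)+x)$. On the event of Lemma A.3,
$$\langle\varepsilon,\tilde f-g\rangle\le\sqrt\Xi\,\{(1-\tau)\|h-g\|+\tau\|h'-g\|\}\le\sqrt{2\Xi}\,\rho .$$

Now
$$\|\tilde f-f\|^2-\|g-f\|^2=R(\tilde f)-R(g)+2\langle\varepsilon,\tilde f-g\rangle,$$
and $2\sqrt{2\Xi}\,\rho-\rho^2/5\le10\Xi$. Since $700\le\kappa/10$, inequality (14) yields
$$\|\tilde f-f\|^2-\|g-f\|^2+\frac{\kappa}{10}\Psi\le145\kappa\,(1+\psi(g)+x).\tag{15}$$

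The minimum in (5) is attained, by coercivity and lower semicontinuity, at a deterministic $g$ that does not depend on $x$. For this $g$, (15) gives (5). Integrating over $x$ gives the bound in expectation. Finally, take $g=f$ in (15) and use $N(\tilde f)\le N(h)+N(h')\le\Psi$. ∎

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1 with $g=f$, since $\phi_1$ and $\phi_2$ are increasing. For the lower bound we use three subclasses of $\mathcal F(N,M)$.

- Over constant vectors, the minimax risk is $1$.
- Over nondecreasing vectors with at most $k$ constant pieces, $2\le k\le T$, it is at least $c\,k\log\log(16T/k)$ (Gao, Han and Zhang, 2020). For $N\ge1$, the choice $k=N+1$ gives a lower bound $c\,\phi_1(N)$.
- Over vectors with at most $M$ nonzero entries, $1\le M\le T/2$, it is at least $c\,M\log(eT/M)$ (Birgé and Massart, 2001; Rigollet and Tsybakov, 2011). Such vectors have $N(f)\le2M\le N$, and hence $M(f)\le M$.

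The largest of the three bounds is at least a third of their sum. ∎

**Proof of Theorem 3.3.** With probability at least $1-e^{-x}$, we have $\|\tilde f-f\|^2\le B\le r$. On this event, $\hat N\le N$ and $\|\hat f-f\|^2\le4r$.

Let $e_i$ be the distance from $\eta_i$ to the nearest change-point of $\hat f$, with $e_i=\infty$ if there is none. Put $l_i=\min(e_i,\delta_i)$. The vector $\hat f$ is constant on $J_i=(\eta_i-l_i,\eta_i+l_i]$, so
$$\|\hat f-f\|_{J_i}^2\ge l_i\Delta_i^2/2 .$$
Hence $l_i\le8r/\Delta_i^2<\delta_i/2$, and $e_i=l_i$. The nearest estimated change-points are therefore distinct, and the $J_i$ are disjoint. It follows that $\hat N=N$ and $e_i=|\hat\eta_i-\eta_i|$.

Since $f$ has $\hat N$ change-points, the definition of $\hat f$ gives $\|\hat f-\tilde f\|\le\|f-\tilde f\|$. Thus $\sum_i\Delta_i^2e_i\le2\|\hat f-f\|^2\le8B$. ∎
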